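\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title[Graph Laplace recovery by a ratio formula]{A ratio formula and a short proof of consistent recovery for the unnormalized graph Laplace operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Pal's theorems that the geometry of a compact manifold and a sampling density on it can be recovered consistently from an unnormalized graph Laplace operator at one fixed bandwidth. The proof rests on an explicit inversion formula. Apply the operator to a bump function that is concentrated near $y$ and vanishes at both $x$ and $y$, and divide the value at $x$ by the value at $y$. As the bump shrinks, the sampling measure cancels, and the quotient tends to the normalized kernel weight between $x$ and $y$. One argument covers geodesic and ambient distances, and both convergence in probability and almost sure convergence, under the original hypotheses. The formula also extends identifiability from positive densities to all finite measures of full support.
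\end{abstract}

\maketitle

\section{Introduction}

\subsection{Recovering geometry and density from one operator}

A graph Laplace operator mixes two kinds of information. Its weights come from a distance on a manifold $M$, and they are averaged against the law of the sample. \citet{PalB} proved that the two can be separated without letting the bandwidth tend to zero. With geodesic distances, the population operator determines the Riemannian metric and the density. With the chord distances of a Euclidean embedding, it determines the density and the embedding up to a rigid motion. His main theorems state that, over a compact class of parameters, a population operator fitted to the empirical one has parameters that converge to the true ones.

This paper gives a simpler, self-contained proof of those theorems. Instead of comparing two parameters that have the same operator, we compute the parameter from the operator.

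\subsection{Related work}

Much of the theory of graph Laplacians concerns the limit of small bandwidth; see \citet{BN} and \citet{HAL}, and \citet{XS} for general distances. Inverse results are known for the cotangent operator of a triangulated surface \citep{ZGLG} and for diffusion semigroups \citep{Sangha}.

The closest works are \citet{PalA}, which proves identifiability for the Gaussian kernel and continuous densities, and \citet{PalB}, which allows general kernels and measurable densities and adds consistency. We know of no other proofs. Both papers first pass from equality of two Laplace operators to equality of two auxiliary integral operators, using the Riesz representation theorem and the absence of atoms. They then write one measure as a density against the other and obtain an almost everywhere identity between weighted kernels. This identity is extended to the diagonal, which for measurable densities requires control of a countable family of null sets. For consistency, \citet{PalB} proves in each setting that the forward map is an embedding for the operator norm, transfers this to a weak metric, and applies a general theorem on $M$-estimators.

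Several of the ideas we use are old. Testing a nonlocal operator on functions that vanish at the evaluation point is the usual way to isolate its jump kernel; see \citet{Courrege}. Dividing by the value at a base point recalls the kernel of \citet{Martin}, and removing a density by normalization is familiar from \citet{CL}. The use of the known diagonal value of the kernel is taken from Pal. The recovery of a Riemannian metric from its distance goes back to \citet{MS} and \citet{Palais}, and that of a Euclidean configuration is in \citet{YH}. We include the standard proofs of these two facts, as does \citet{PalB}. The final triangle inequality is the minimum-distance argument of \citet{Wolfowitz}, which Pal also uses for almost sure convergence.

\subsection{Our method for joint recovery}

The population operator has the form
\[
Lf(x)=\int_M K(x,z)\bigl(f(x)-f(z)\bigr)\,d\nu(z),
\]
where $K$ is continuous and equals a known constant on the diagonal. Let $h\ge0$ vanish at $x$ and $y$, and let its support shrink to $y$. Then
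\[
\frac{Lh(x)}{Lh(y)}=\frac{\int K(x,z)h(z)\,d\nu(z)}{\int K(y,z)h(z)\,d\nu(z)}\longrightarrow\frac{K(x,y)}{K(y,y)}.
\]
This gives the kernel, and hence the geometry, before anything is known about $\nu$. The same functions $h$ then give the density.

This computation is our main simplification. It replaces the integral operators, the Riesz and atom argument, the comparison of two unknown measures, and the passage from almost everywhere identities to the diagonal. For consistency we then need only the convergence of individual numbers $Lf(x)$, which follows from bounded convergence and the strong law. The operator-norm embedding theorems and the $M$-estimation theorem are not needed.

\subsection{Main theorems}

Throughout, $M$ is a compact smooth manifold without boundary, of dimension $d\ge1$ and not necessarily connected. We fix a bandwidth $t>0$ and a known, continuous, strictly decreasing profile $k:[0,\infty)\to(0,\infty)$. Operators and estimators are defined in Section~\ref{sec:prelim}. There $r_n\ge0$ denotes the error allowed in the minimization, so that $r_n=0$ for an exact estimator. The next two statements are Theorems~1.1 and~1.2 of \citet{PalB}.

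\begin{theorem}[\textbf{Consistent recovery of the metric and the density}]\label{thm:int}
Let $\Theta$ be a set of pairs $(g,p)$, with $g$ a $C^2$ Riemannian metric on $M$ and $p>0$ a continuous probability density for its volume measure $\mu_g$. Assume that $\Theta$ is compact for the product of the $C^2$ and uniform topologies. Let $(g_0,p_0)\in\Theta$, and let $(\widehat g_n,\widehat p_n)$ be a minimum-distance estimator over $\Theta$ with error $r_n$, based on the intrinsic empirical operator of an i.i.d.\ sample from $p_0\mu_{g_0}$. If $r_n\to0$ in probability, then
\[
\|\widehat g_n-g_0\|_{C^2}+\|\widehat p_n-p_0\|_\infty\longrightarrow0
\]
in probability. If $r_n\to0$ almost surely, the convergence is almost sure.
\end{theorem}

\begin{theorem}[\textbf{Consistent recovery of the embedding class and the density}]\label{thm:ext}
Fix $D$. Let $\Theta$ be a set of pairs $([\iota],p)$, with $[\iota]$ the rigid-motion class of a $C^2$ embedding $M\to\RR^D$ and $p>0$ a continuous probability density for the induced volume measure $\mu_{[\iota]}$. Assume that $\Theta$ is compact for the product of the quotient $C^2$ and uniform topologies. Let $([\iota_0],p_0)\in\Theta$, and let $([\widehat\iota_n],\widehat p_n)$ be a minimum-distance estimator over $\Theta$ with error $r_n$, based on the extrinsic empirical operator of an i.i.d.\ sample from $p_0\mu_{[\iota_0]}$. If $r_n\to0$ in probability, then
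\[
d_{\cE}([\widehat\iota_n],[\iota_0])+\|\widehat p_n-p_0\|_\infty\longrightarrow0
\]
in probability. If $r_n\to0$ almost surely, the convergence is almost sure.
\end{theorem}

Section~\ref{sec:prelim} sets up a notation common to both theorems. Section~\ref{sec:ident} states the inversion formulas and identifiability, proved in Appendix~\ref{app:ident}. Section~\ref{sec:sep} states that nearby operators have nearby parameters, proved in Appendix~\ref{app:sep}. Section~\ref{sec:emp} treats the empirical operator, and Appendix~\ref{app:emp} completes the proof of both theorems.

\section{Preliminaries}\label{sec:prelim}

Put $\kappa(s):=t^{-d/2-1}k(s^2/t)$ for $0\le s<\infty$, and $\kappa(\infty):=0$. This function is positive and continuous on $[0,\infty)$, and strictly decreasing on $[0,\infty]$.

\begin{definition}[\textbf{Intrinsic and extrinsic geometries}]
In the intrinsic setting, a \emph{geometry} $\gamma$ is a $C^2$ Riemannian metric $g$. Its distance $\ell_\gamma$ is the geodesic distance $d_g$, which is infinite between different components.

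In the extrinsic setting, a geometry is a class $\gamma=[\iota]=\{A\iota+b:A\in O(D),\ b\in\RR^D\}$ of $C^2$ embeddings $M\to\RR^D$. Its distance is $\ell_\gamma(x,y):=\|\iota(x)-\iota(y)\|$, and its metric is $g:=\iota^*\langle\cdot,\cdot\rangle$.

In both settings we write $\mu_\gamma:=\mu_g$ and $K_\gamma:=\kappa\circ\ell_\gamma$.
\end{definition}

Geometries are only compared within one setting. The components of $M$ are open, so $K_\gamma$ is continuous on $M\times M$. It satisfies $0\le K_\gamma\le\kappa(0)$ and $K_\gamma(y,y)=\kappa(0)$. The measure $\mu_\gamma$ is finite and has \emph{full support}: it is positive on every nonempty open set.

\begin{definition}[\textbf{Parameters}]
A \emph{parameter} is a pair $\theta=(\gamma,p)$, where $\gamma$ is a geometry and $p>0$ is continuous with $\int p\,d\mu_\gamma=1$. The distance $d_\Theta(\theta,\theta')$ is the sum of $\|p-p'\|_\infty$ and, according to the setting,
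\[
\|g-g'\|_{C^2}\qquad\text{or}\qquad d_{\cE}([\iota],[\iota']):=\inf_{A\in O(D),\,b\in\RR^D}\|\iota-(A\iota'+b)\|_{C^2}.
\]
\end{definition}

The $C^2$ norm on maps is taken to be $O(D)$-invariant, so rigid motions act isometrically. Hence $d_{\cE}$ satisfies the triangle inequality, and its open balls are the images of open $C^2$ balls. Thus $d_\Theta$ defines the topologies in Theorems~\ref{thm:int} and~\ref{thm:ext}.

\begin{definition}[\textbf{Population and empirical graph Laplace operators}]
For a geometry $\gamma$ and a finite Borel measure $\nu$, define a bounded operator on $C(M)$ by
\begin{equation}\label{eq:L}
L_{\gamma,\nu}f(x):=\int_M K_\gamma(x,z)\bigl(f(x)-f(z)\bigr)\,d\nu(z).
\end{equation}
The \emph{population operator} of $\theta=(\gamma,p)$ is $L_\theta:=L_{\gamma,p\mu_\gamma}$. Given a true parameter $\theta_0=(\gamma_0,p_0)$ and i.i.d.\ points $X_1,X_2,\dots$ with law $p_0\mu_{\gamma_0}$, the \emph{empirical operator} is
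\[
L_nf(x):=\frac1n\sum_{i=1}^nK_{\gamma_0}(x,X_i)\bigl(f(x)-f(X_i)\bigr),\qquad x\in M.
\]
\end{definition}

\begin{definition}[\textbf{Weak operator metric}]
Fix a dense sequence $(f_m)$ in the closed unit ball of $C(M)$ and a dense sequence $(z_q)$ in $M$. For bounded operators $S,T$ on $C(M)$, put
\[
d_*(S,T):=\sum_{m,q\ge1}2^{-m-q}\min\bigl\{1,|Sf_m(z_q)-Tf_m(z_q)|\bigr\}.
\]
\end{definition}

This is a metric. Indeed, $(f,x)\mapsto(S-T)f(x)$ is continuous and is linear in $f$, so it vanishes identically if it vanishes at every $(f_m,z_q)$. Since the weights are summable,
\begin{equation}\label{eq:entries}
S_jf_m(z_q)\to Sf_m(z_q)\ \text{ for all }m,q\qquad\Longrightarrow\qquad d_*(S_j,S)\to0.
\end{equation}

\begin{definition}[\textbf{Minimum-distance estimators}]
Let $r_n\ge0$ be random variables. A \emph{minimum-distance estimator over $\Theta$ with error $r_n$} is a sequence of measurable $\Theta$-valued random elements $\widehat\theta_n$ such that, for each $n$,
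\begin{equation}\label{eq:mde}
d_*(L_n,L_{\widehat\theta_n})\le\inf_{\theta\in\Theta}d_*(L_n,L_\theta)+r_n\qquad\text{almost surely}.
\end{equation}
\end{definition}

\section{Population-level inversion of graph Laplacians}\label{sec:ident}

Fix any finite distance $\sigma$ that induces the topology of $M$. For $x,y\in M$ and $j\ge1$, let
\[
h_j(z):=\sigma(z,x)\,\sigma(z,y)\,\max\{0,\,1/j-\sigma(z,y)\}.
\]
These functions are continuous and nonnegative, they vanish at $x$ and $y$, and their supports shrink to $y$. None is identically zero, because every ball in $M$ is infinite when $d\ge1$. They do not depend on the unknown geometry or measure. The results of this section are proved in Appendix~\ref{app:ident}.

\begin{theorem}[\textbf{Inversion formulas for the kernel and the density}]\label{thm:inv}
Let $L=L_{\gamma,\nu}$, where $\nu$ has full support. For all $x,y\in M$,
\begin{equation}\label{eq:ratio}
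K_\gamma(x,y)=\kappa(0)\lim_{j\to\infty}\frac{Lh_j(x)}{Lh_j(y)}.
\end{equation}
If $\nu=p\mu_\gamma$ with $p$ continuous, then also
\begin{equation}\label{eq:density}
p(y)=-\frac1{\kappa(0)}\lim_{j\to\infty}\frac{Lh_j(y)}{\int h_j\,d\mu_\gamma}.
\end{equation}
\end{theorem}

The passage from distances to geometry is classical.

\begin{lemma}[\textbf{A geometry is determined by its distance}]\label{lem:geom}
If $\ell_\gamma=\ell_{\gamma'}$, then $\gamma=\gamma'$.
\end{lemma}

\begin{corollary}[\textbf{The operator identifies the parameter}]\label{cor:ident}
If $L_\theta=L_{\theta'}$, then $\theta=\theta'$.
\end{corollary}

The next statement is not needed for the main theorems. Applied to $\nu=p\mu_g$ with $p$ measurable and almost everywhere positive, it gives all six identifiability theorems of \citet[Theorems~3.1--3.6]{PalB}. It also allows atoms and singular parts.

\begin{corollary}[\textbf{Identifiability for arbitrary measures of full support}]\label{cor:general}
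Let $\nu,\nu'$ be finite Borel measures of full support. If $L_{\gamma,\nu}=L_{\gamma',\nu'}$, then $\gamma=\gamma'$ and $\nu=\nu'$.
\end{corollary}

\section{Fixed-bandwidth separation on compact classes}\label{sec:sep}

Compactness turns identifiability into the following deterministic statement, proved in Appendix~\ref{app:sep}.

\begin{proposition}[\textbf{Nearby operators have nearby parameters}]\label{prop:sep}
Let $\Theta$ be a compact set of parameters in either setting, and let $\theta_0\in\Theta$. For every $\varepsilon>0$ there is $\delta(\varepsilon)>0$ such that, for all $\theta\in\Theta$,
\[
d_*(L_\theta,L_{\theta_0})<\delta(\varepsilon)\qquad\Longrightarrow\qquad d_\Theta(\theta,\theta_0)<\varepsilon.
\]
\end{proposition}

\section{Empirical convergence and recovery}\label{sec:emp}

The sample enters only through the following form of the strong law, which is also Lemma~5.1 of \citet{PalB}. Appendix~\ref{app:emp} proves it and combines it with Proposition~\ref{prop:sep} to obtain the main theorems.

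\begin{lemma}[\textbf{Strong law in the weak metric}]\label{lem:lln}
The quantities $e_n:=d_*(L_n,L_{\theta_0})$ are random variables, and $e_n\to0$ almost surely.
\end{lemma}

\begin{remark}
The observation model is that of \citet{PalB}. The estimator sees $L_nf$ at points outside the sample, which is more information than the $n\times n$ Laplacian matrix provides.
\end{remark}

\appendix

\section{Proofs of inversion and identifiability}\label{app:ident}

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
If $\eta$ is a finite measure of full support and $\varphi\in C(M)$, then $\int h_j\,d\eta>0$ and
\begin{equation}\label{eq:avg}
\frac{\int\varphi\,h_j\,d\eta}{\int h_j\,d\eta}\longrightarrow\varphi(y),
\end{equation}
because the quotient lies between the minimum and the maximum of $\varphi$ on the support of $h_j$. For $u\in\{x,y\}$ we have $h_j(u)=0$, so \eqref{eq:L} and \eqref{eq:avg} give
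\[
\frac{-Lh_j(u)}{\int h_j\,d\nu}=\frac{\int K_\gamma(u,\cdot)\,h_j\,d\nu}{\int h_j\,d\nu}\longrightarrow K_\gamma(u,y).
\]
For $u=y$ the limit is $\kappa(0)>0$, so $Lh_j(y)\ne0$ for large $j$. Dividing the case $u=x$ by the case $u=y$ gives \eqref{eq:ratio}. Formula \eqref{eq:density} is \eqref{eq:avg} with $\eta=\mu_\gamma$ and $\varphi=K_\gamma(y,\cdot)\,p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
\emph{Intrinsic setting.} Work in a chart centered at $x$, and give $\RR^d$ the constant norm $|v|:=g_x(v,v)^{1/2}$. Let $\lambda>1$. In a small enough closed $|\cdot|$-ball $B$ about $0$, lengths for $g$ and for $|\cdot|$ agree up to a factor $\lambda$. Let $v\ne0$, and let $s>0$ be such that $sv\in B$. The segment from $0$ to $sv$ has $g$-length at most $\lambda s|v|$. Any curve from $0$ to $sv$ stays in $B$ until it first meets the sphere of radius $s|v|$, so it has $g$-length at least $s|v|/\lambda$. Hence
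\[
g_x(v,v)^{1/2}=\lim_{s\downarrow0}d_g(0,sv)/s,
\]
and $d_g$ determines $g$ by polarization.

\emph{Extrinsic setting.} Let $\ell$ be the common distance, and choose representatives with $\iota(o)=\iota'(o)=0$ at some $o\in M$. Then
\[
2\langle\iota(x),\iota(y)\rangle=\ell(x,o)^2+\ell(y,o)^2-\ell(x,y)^2=2\langle\iota'(x),\iota'(y)\rangle.
\]
So $\sum a_i\iota(x_i)\mapsto\sum a_i\iota'(x_i)$ is a well-defined linear isometry between two subspaces of $\RR^D$. Extending it by any isometry between their orthogonal complements gives $A\in O(D)$ with $\iota'=A\iota$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ident}]
By \eqref{eq:ratio}, $K_\gamma=K_{\gamma'}$. Since $\kappa$ is injective, $\ell_\gamma=\ell_{\gamma'}$, and so $\gamma=\gamma'$ by Lemma~\ref{lem:geom}. Now \eqref{eq:density} gives $p=p'$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
As in the preceding proof, $\gamma=\gamma'$. Let $L$ be the common operator. Fix $x$, and let $U$ be the component of $x$ with the point $x$ removed. Let $f$ be continuous with compact support in $U$. Since $K_\gamma(x,\cdot)>0$ on $U$, the function $F:=f/K_\gamma(x,\cdot)$, extended by zero, is continuous on $M$ and vanishes at $x$. Hence
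\[
\int f\,d\nu=-LF(x)=\int f\,d\nu'.
\]
A finite Borel measure on $U$ is determined by such integrals, so $\nu=\nu'$ on $U$. Two choices of $x$ in each component give finitely many sets $U$ that cover $M$.
\end{proof}

\section{Proof of separation}\label{app:sep}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
Suppose the claim fails for some $\varepsilon$. Then there are $\theta_j=(\gamma_j,p_j)\in\Theta$, $j\ge1$, with $d_*(L_{\theta_j},L_{\theta_0})\to0$ and $d_\Theta(\theta_j,\theta_0)\ge\varepsilon$. By compactness we may assume that $\theta_j\to\theta=(\gamma,p)\in\Theta$, and then $\theta\ne\theta_0$.

In both settings the metrics $g_j$ converge uniformly to $g$, and $K_{\gamma_j}\to K_\gamma$ pointwise. In the extrinsic setting this holds because we can choose representatives with $\iota_j\to\iota$ in $C^2$. In the intrinsic setting $\lambda_j^{-2}g\le g_j\le\lambda_j^2g$ for some $\lambda_j\to1$. Hence $\lambda_j^{-1}d_g\le d_{g_j}\le\lambda_jd_g$ within each component, while all the kernels vanish between different components.

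Moreover $\mu_{\gamma_j}=w_j\mu_\gamma$, where $w_j=(\det g_j/\det g)^{1/2}\to1$ uniformly. By bounded convergence, for every $f\in C(M)$ and $x\in M$,
\[
L_{\theta_j}f(x)=\int_MK_{\gamma_j}(x,z)\bigl(f(x)-f(z)\bigr)p_j(z)w_j(z)\,d\mu_\gamma(z)\longrightarrow L_\theta f(x).
\]
By \eqref{eq:entries}, the sequence $L_{\theta_j}$ converges in the metric $d_*$ to $L_\theta$ as well as to $L_{\theta_0}$. So $L_\theta=L_{\theta_0}$, which contradicts Corollary~\ref{cor:ident}.
\end{proof}

\section{Proofs of empirical convergence and the main theorems}\label{app:emp}

\begin{proof}[Proof of Lemma~\ref{lem:lln}]
Each $L_nf_m(z_q)$ is an average of $n$ bounded i.i.d.\ random variables with mean $L_{\theta_0}f_m(z_q)$. In particular $e_n$ is a convergent series of random variables. By the strong law, almost surely all of these countably many averages converge to their means. Now apply \eqref{eq:entries}.
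\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:int} and~\ref{thm:ext}]
Since $\theta_0\in\Theta$, the infimum in \eqref{eq:mde} is at most $e_n$. So, outside one null set and for all $n$,
\[
d_*(L_{\widehat\theta_n},L_{\theta_0})\le d_*(L_{\widehat\theta_n},L_n)+e_n\le2e_n+r_n.
\]
By Proposition~\ref{prop:sep}, outside that null set we have, for all $n$ and all $\varepsilon>0$,
\[
2e_n+r_n<\delta(\varepsilon)\qquad\Longrightarrow\qquad d_\Theta(\widehat\theta_n,\theta_0)<\varepsilon.
\]
The number $\delta(\varepsilon)$ is not random, and $e_n\to0$ almost surely by Lemma~\ref{lem:lln}. Therefore $d_\Theta(\widehat\theta_n,\theta_0)\to0$ in probability if $r_n\to0$ in probability, and almost surely if $r_n\to0$ almost surely.
\end{proof}

\end{document}
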